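# On the Exact Optimal Rate of Stochastic Aggregated Gradient Methods above a Critical Refresh Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the average of $N$ functions, each $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. After one full gradient evaluation, each component gradient is refreshed with probability $\eta$ per iteration. We show that above a critical probability the missing gradients cost nothing in the worst-case rate. If $\eta\ge 2/\sqrt\kappa+7/\sqrt{N-1}$, an explicit aggregated method converges in mean square with factor $(1-1/\sqrt\kappa)^2$. This is the best dimension-free factor even when all gradients are available. If $\eta<\max\{2/\sqrt\kappa-1/\kappa,\,1/\sqrt N\}-1/N$, no randomized method attains it. With probabilities that start at one and decrease, the method attains the exact minimax squared distance after every number $k$ of iterations, using $O(N\log(k+1)+k\sqrt N+kN/\sqrt\kappa)$ gradients instead of $kN$. For smooth convex components, a variant attains the exact minimax objective error with $O(N\log(k+1)+kN^{2/3})$ gradients.

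**AMS Classification:** 90C25, 90C15, 90C60

**Keywords:** Aggregated gradient, variance reduction, oracle complexity, optimal methods.

## 1. Introduction

Let $f_1,\dots,f_N:\mathbb R^n\to\mathbb R$ be $L$-smooth and $\mu$-strongly convex, where $N\ge2$ and $0\le\mu<L$. We study the problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\frac1N\sum_{i=1}^Nf_i(x).\tag{1.1}$$

Öztoprak [10] considered an aggregated gradient method that refreshes each stored gradient independently with probability $\eta$, and asked how its rate depends on $\eta$ and $\kappa=L/\mu$. Under assumptions on $F$ alone, that paper states factors $1-\Theta(\eta^2/\kappa)$ for quadratics and $1-\Theta(\eta^2/\kappa^2)$ in general. We ask for the best rate of any method under this refresh scheme, and in particular how much is lost by taking $\eta<1$.

Three lines of work are relevant.

- *Aggregated methods*, such as SAG [11] and SAGA [2], use one new gradient per iteration and need $O((N+\kappa)\log(1/\epsilon))$ iterations. See [16] for a recent unified analysis.
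- *Accelerated methods* [1, 7] need $O((N+\sqrt{N\kappa})\log(1/\epsilon))$ gradients, which is essentially the optimal order [14]. For $\kappa\ge N$, batches of size $\sqrt N$ give $O(\sqrt\kappa\log(1/\epsilon))$ iterations [1, 8]. Batches of size $N^{2/3}$ appear in the framework of [3]. Zhou, So and Cheng [15] improved the constants of accelerated finite-sum methods with the technique behind the triple momentum method. None of these bounds matches a lower bound exactly.
- *Exactly optimal methods* are known when $\nabla F$ is available. The triple momentum method [13] reduces the squared distance with factor $(1-1/\sqrt\kappa)^2$. The information-theoretic exact method (ITEM) [12] and, for $\mu=0$, the optimized gradient method (OGM) [6] have the best possible bounds for each number of iterations [4, 5].

The proofs for the last group hold with equality on worst-case problems, so one might expect any sampling noise to spoil them. We show that it need not. Put

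$$\sigma=1-(1-1/\sqrt\kappa)^2=2/\sqrt\kappa-1/\kappa .$$

All results below are worst-case statements over the above class in arbitrary dimension, and the first iteration evaluates all gradients.

1. If $\mu>0$ and $\eta\ge\sigma+7\sqrt{(1-\eta)/(N-1)}$, the minimax mean-square factor is exactly $1-\sigma$, the same as for $\eta=1$.
2. If $\mu>0$ and $\eta<\max\{\sigma,N^{-1/2}\}-1/N$, it is strictly larger. Thus for $\kappa\ge N$ the critical batch size has order $\sqrt N$.
3. With suitable decreasing probabilities, the bounds of ITEM and OGM hold unchanged in expectation. They are then the exact minimax errors of the stochastic problem.

To our knowledge, no method with subsampled gradients was known to attain these bounds.

The proof rests on a splitting. Averaged over the components, the basic inequality for smooth convex functions separates into a term for the mean gradient and a term for the deviations from the mean. The optimal methods consume only the first term. We build an estimator whose error depends only on the deviations, and pay for that error with the second term. This alone works for batches of order $N^{2/3}$. To reach $\sqrt N$, each sampled component also takes a private gradient step.

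The weights and the mean part of our potential come from [12, 13] (see also [15]). Separate query points for separate components were used in [7]. Section 2 describes the method, Section 3 proves its convergence, and Section 4 proves the lower bounds.

**Notation.** For tuples $a=(a^1,\dots,a^N)$ of vectors we write $\bar a=\frac1N\sum_ia^i$, $\tilde a^i=a^i-\bar a$, and $\langle a,b\rangle=\frac1N\sum_i\langle a^i,b^i\rangle$. A vector is identified with the constant tuple, so $\|a\|^2=\|\bar a\|^2+\|\tilde a\|^2$. Expectation conditional on the draws before iteration $k$ is denoted by $E_k$.

## 2. An Aggregated Version of the Optimal Gradient Methods

**Assumptions.**

**A.1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $F$ has a minimizer $x_*$.

**A.2.** The sets $S_k$ of components refreshed at iterations $k=0,1,\dots$ are independent. Either $S_k$ contains each index independently with probability $\eta_k>0$ and is redrawn if empty, or it is a uniformly random set of size $N\eta_k\ge1$. We take $\eta_0=1$.

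Dividing by $L$, we assume $L=1$ in the algorithm and in all proofs. Let

$$q=\mu/L,\qquad \ell=1-q,\qquad h_i(x)=f_i(x)-\tfrac q2\|x\|^2 .$$

Each $h_i$ is convex and $\ell$-smooth. For a tuple $y$, let $\nabla h(y)$ be the tuple with entries $\nabla h_i(y^i)$.

We use increasing weights $A_k$, and $P_k=c+qA_k$, such that

$$\ell A_{k+1}-A_k=2\sqrt{P_kA_{k+1}}.\tag{2.1}$$

Squaring shows that $\sqrt{P_{k+1}}=\sqrt{P_k}+q\sqrt{A_{k+1}}$. Set

$$\sigma_k=1-\frac{A_k}{A_{k+1}},\qquad \beta_k=\frac{A_k}{\ell A_{k+1}},\qquad \delta_k=\sqrt{\frac{A_{k+1}}{P_{k+1}}}.$$

The method stores a vector $z_k$, a tuple of points $x_k$, and a table $s_k$ with $\bar s_k=0$. Iteration $k$ is

$$\begin{aligned}
y_k^i&=(1-\beta_k)z_k+\beta_kx_k^i, & g_k^i&=\nabla h_i(y_k^i),\\
\hat g_k&=\frac1{|S_k|}\sum_{i\in S_k}(g_k^i-s_k^i), & r_k^i&=\mathbf 1_{\{i\in S_k\}}(g_k^i-s_k^i-\hat g_k),\\
z_{k+1}&=(1-q\delta_k)z_k-\delta_k\hat g_k, & x_{k+1}^i&=\ell y_k^i-\hat g_k-\alpha_kr_k^i,\\
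s_{k+1}&=s_k+\theta_kr_k .
\end{aligned}\tag{2.2}$$

Only the $g_k^i$ with $i\in S_k$ are evaluated; the others appear only in the analysis. Since $\bar r_k=0$ and $\tilde x_{k+1}=\ell\beta_k\tilde x_k-\alpha_kr_k$, lazy updates give a cost of $O(n|S_k|)$ operations per iteration.

With $p_k=(E|S_k|-1)/(N-1)$, we consider two parameter rules.

- **Rule I:** $\alpha_k=\frac12(1-\sigma_k/p_k)$ and $\theta_k=\frac12(1+\sigma_k/p_k)$.
- **Rule II:** $\alpha_k=0$ and $\theta_k=1$. All components are then queried at the same point.

We also consider two choices of weights.

- **Stationary weights** ($q>0$): $c=0$ and $A_k=(1-\sqrt q)^{-2k}$, so that $\sigma_k=\sigma$. Iteration 0 is replaced by $y_0^i=x_0$, $z_1=x_0$, $x_1^i=\ell x_0-\bar g_0$ and $s_1=\tilde g_0$.
- **Exact weights:** $c=1$ and $A_0=0$. We start (2.2) from $z_0=x_0^i=x_0$ and $s_0=0$.

The method commutes with translations, so we assume $x_*=0$. Then $\sum_i\nabla h_i(0)=0$. Subtracting $\nabla h_i(0)$ from both $g_k^i$ and $s_k^i$ changes neither $\hat g_k$ nor $r_k$. In the analysis we may therefore assume $h_i(0)=0$ and $\nabla h_i(0)=0$, with the initial table shifted accordingly.

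Define

$$d_k=\tilde g_k-s_k,\qquad \varepsilon_k=\hat g_k-\bar g_k,\qquad v_k=E\,\frac{N-|S_k|}{|S_k|(N-1)},\qquad \omega_k=\sqrt{\frac{1-\eta_k}{N-1}}.$$

For stationary weights, put $\varepsilon_0=r_0=d_0=0$.

**Lemma 2.1.** *Under (A.2),*

$$E_k\varepsilon_k=0,\qquad E_k\|\varepsilon_k\|^2=v_k\|d_k\|^2,\qquad E_kr_k=p_kd_k,\qquad E_k\|r_k\|^2=p_k\|d_k\|^2,$$

*and $E_k[|S_k|\,\|\varepsilon_k\|^2]=(1-p_k)\|d_k\|^2$. Moreover,*

$$\eta_k-\omega_k^2\le p_k\le\eta_k,\qquad (1-p_k)/N\le\omega_k^2,\qquad v_k\le2\omega_k^2/\eta_k.\tag{2.3}$$

*Proof.* We drop the index $k$. We have $\bar d=0$, $\varepsilon=|S|^{-1}\sum_{i\in S}d^i$, and $r^i=d^i-\varepsilon$ for $i\in S$. Given $|S|=m$, the set $S$ is uniform. Hence $\varepsilon$ has mean zero and second moment $\frac{N-m}{m(N-1)}\|d\|^2$.

The tuple $r$ is the orthogonal projection of $d$ onto the zero-sum tuples supported on $S$. By symmetry and a comparison of traces, the average of these projections acts on zero-sum tuples as multiplication by $(m-1)/(N-1)$. Averaging over $m$ gives the five identities.

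For a fixed size, (2.3) is immediate. For independent inclusion, $N\eta\le E|S|\le1+(N-1)\eta$; the upper bound follows by conditioning on the smallest element of $S$. This gives the first two bounds. For the third, let $\pi_m=P(|S|=m)$ and note that

$$\frac{N-m}{m}\,\pi_m=\frac{1-\eta}{\eta}\,\frac{m+1}{m}\,\pi_{m+1}\le\frac{2(1-\eta)}{\eta}\,\pi_{m+1}.$$

Summing over $m$ completes the proof. □

The next gradient is correlated with the current error. The following lemma shows that this effect is of second order.

**Lemma 2.2.** *Suppose (A.1)–(A.2) hold. Let $y=y^\circ-a\varepsilon_k-a'r_k$, where $a,a'\ge0$ are constants and $y^\circ$ is determined before $S_k$ is drawn. Then*

$$-E_k\langle\nabla h(y),\varepsilon_k\rangle\le\ell\,(a\,v_k+a'\omega_k)\|d_k\|^2 .$$

*Proof.* Since $E_k\varepsilon_k=0$, we may replace $\nabla h(y)$ by $\nabla h(y)-\nabla h(y^\circ)$. By smoothness, the left side is at most

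$$\ell a\,E_k\|\varepsilon_k\|^2+\ell a'\,E_k\Big[\|\varepsilon_k\|\,\frac1N\sum_{i\in S_k}\|r_k^i\|\Big].$$

We have $\frac1N\sum_{i\in S_k}\|r_k^i\|\le\sqrt{|S_k|/N}\,\|r_k\|$. By the Cauchy–Schwarz inequality and Lemma 2.1, the last expectation is at most $\sqrt{p_k(1-p_k)/N}\,\|d_k\|^2\le\omega_k\|d_k\|^2$. □

Define

$$\Psi(y)=\frac1N\sum_ih_i(y^i)-\frac1{2\ell}\|\nabla h(y)\|^2 .$$

Let $g=\nabla h(y)$ and $g'=\nabla h(y')$. Average over $i$ the inequality [9, Theorem 2.1.5]

$$h_i(y'^i)\ge h_i(y^i)+\langle g^i,y'^i-y^i\rangle+\frac1{2\ell}\|g'^i-g^i\|^2 .$$

After rearranging, we obtain

$$\ell\Psi(y)\le\ell\Psi(y')+\langle g,(\ell y-g)-(\ell y'-g')\rangle.\tag{2.4}$$

Taking $y=0$ shows that $\Psi\ge0$.

Put $u_k=\tilde g_{k-1}-\alpha_{k-1}r_{k-1}$, so that $\bar u_k=0$ and $\ell y_{k-1}-g_{k-1}=x_k-u_k+\varepsilon_{k-1}$. Let $A'\ge A_k$. Add (2.4) for $y'=y_{k-1}$ with weight $A_k$ to (2.4) for $y'=0$ with weight $A'-A_k$. For every tuple $y$, this gives

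$$\ell A'\Psi(y)-\ell A_k\Psi(y_{k-1})\le\big\langle g,\;A'(\ell y-g)-A_kx_k+A_k(u_k-\varepsilon_{k-1})\big\rangle.\tag{2.5}$$

Our potential is

$$V_k=E\Big[\ell A_k\Psi(y_{k-1})+P_k\|z_k\|^2+\frac{A_k}2\|u_k\|^2+A_k(3v_{k-1}+\alpha_{k-1}\omega_{k-1})\|d_{k-1}\|^2\Big].$$

For exact weights, terms multiplied by $A_0$ are read as zero, so $V_0=\|x_0\|^2$. For stationary weights, all statements about $V_k$ refer to $k\ge1$.

**Lemma 2.3.** *If (A.1)–(A.2) hold and the $\alpha_j$ are nonnegative, then*

$$V_{k+1}\le V_k+A_{k+1}E[D_k]-\frac{A_k}2E\|\tilde g_k-u_k\|^2,$$

*where*

$$D_k=\Big(4v_k+\alpha_k\omega_k+\frac{\alpha_k^2p_k}2\Big)\|d_k\|^2-\alpha_kp_k\langle\tilde g_k,d_k\rangle-\frac{\sigma_k}2\|\tilde g_k\|^2 .$$

*Proof.* Apply (2.5) with $y=y_k$ and $A'=A_{k+1}$. By (2.1),

$$\ell A_{k+1}y_k-A_kx_k=2\sqrt{P_kA_{k+1}}\,z_k .$$

Separating means from deviations and completing two squares, we find

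$$\begin{aligned}
&\ell A_{k+1}\Psi(y_k)+\big\|\sqrt{P_k}\,z_k-\sqrt{A_{k+1}}\,\bar g_k\big\|^2+\frac{A_{k+1}}2\|\tilde g_k\|^2\\
&\quad\le\ell A_k\Psi(y_{k-1})+P_k\|z_k\|^2+\frac{A_k}2\|u_k\|^2-A_k\langle g_k,\varepsilon_{k-1}\rangle\\
&\qquad-\frac{\sigma_kA_{k+1}}2\|\tilde g_k\|^2-\frac{A_k}2\|\tilde g_k-u_k\|^2 .
\end{aligned}\tag{2.6}$$

The tuple $y_k$ has the form required in Lemma 2.2 for iteration $k-1$, with $a=(1-\beta_k)\delta_{k-1}+\beta_k$ and $a'=\beta_k\alpha_{k-1}$. By (2.1),

$$\ell a=2\sqrt{A_k/A_{k+1}}+A_k/A_{k+1}\le3,\qquad \ell a'\le\alpha_{k-1}.$$

Hence the first four terms on the right of (2.6) have total expectation at most $V_k$.

On the left, use $\sqrt{P_{k+1}}\,z_{k+1}=\sqrt{P_k}\,z_k-\sqrt{A_{k+1}}(\bar g_k+\varepsilon_k)$. Lemma 2.1 gives

$$P_{k+1}E_k\|z_{k+1}\|^2=\big\|\sqrt{P_k}\,z_k-\sqrt{A_{k+1}}\,\bar g_k\big\|^2+A_{k+1}v_k\|d_k\|^2,$$

$$E_k\|u_{k+1}\|^2=\|\tilde g_k\|^2-2\alpha_kp_k\langle\tilde g_k,d_k\rangle+\alpha_k^2p_k\|d_k\|^2 .$$

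Substituting these identities into the definition of $V_{k+1}$ proves the claim. □

The remainder in Lemma 2.3 does not involve $\bar g_k$. It therefore suffices to control the deviations.

## 3. Convergence Results

We first show that, under either rule, a term for the table makes the potential monotone. The error bounds then follow.

**Theorem 3.1.** *Suppose (A.1)–(A.2) hold, Rule I is used, and for every $k$*

$$\eta_k\ge\sigma_k+7\sqrt{\frac{1-\eta_k}{N-1}}.\tag{3.1}$$

*Then $V_k+\frac{A_k}2E\|s_k\|^2$ is nonincreasing.*

*Proof.* We drop the index $k$ on the parameters and on $d_k$ and $s_k$. Condition (3.1) implies $\omega\le1/7$. By (2.3),

$$p-\sigma\ge7\omega-\omega^2\ge\tfrac{48}7\,\omega .$$

In particular $p>0$ and $\alpha\ge0$.

By Lemma 2.3, it suffices to show that

$$D_k+\tfrac12E_k\|s+\theta r_k\|^2-\tfrac{1-\sigma}2\|s\|^2\le0 .$$

Substitute $\tilde g_k=s+d$ and use Lemma 2.1. The terms in $\|s\|^2$ cancel. The coefficient of $\langle s,d\rangle$ is $p(\theta-\alpha)-\sigma=0$. The coefficient of $\|d\|^2$ is

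$$4v+\alpha\omega-\alpha p-\frac\sigma2+\frac p2(\alpha^2+\theta^2)=4v+\alpha\omega-\frac{p^2-\sigma^2}{4p}.$$

This is nonpositive exactly when $(p-\sigma)(p+\sigma-2\omega)\ge16pv$. The left side is at least $\frac{48}7\cdot\frac{34}7\,\omega^2\ge32\omega^2$, and (2.3) gives $16pv\le32\omega^2$. □

**Theorem 3.2.** *Suppose (A.1)–(A.2) hold, Rule II is used, and for every $k$*

$$\eta_k\ge\min\{1,\ \sigma_k+5(N-1)^{-1/3}\}.\tag{3.2}$$

*Put $\chi=2(N-1)^{-1/3}$. Then $V_k+\frac{\chi A_k}2E\|\tilde g_{k-1}-s_k\|^2$ is nonincreasing.*

*Proof.* Here $u_k=\tilde g_{k-1}$ and $D_k\le4v_k\|d_k\|^2$. Since $\tilde g_k-s_{k+1}=d_k-r_k$, Lemma 2.1 gives

$$E_k\|\tilde g_k-s_{k+1}\|^2=(1-p_k)\|d_k\|^2 .$$

Also, $d_k=(\tilde g_{k-1}-s_k)+(\tilde g_k-u_k)$, so

$$\chi\|\tilde g_{k-1}-s_k\|^2+\|\tilde g_k-u_k\|^2\ge\frac\chi{1+\chi}\|d_k\|^2 .$$

By Lemma 2.3, it suffices to check that

$$8v_k+\chi(1-p_k)\le\frac{(1-\sigma_k)\chi}{1+\chi}.$$

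If $\eta_k=1$, the left side is zero. Otherwise, (2.3) and (3.2) give $p_k\ge\sigma_k+2\chi$ and $v_k\le1/(\chi(N-1))=\chi^2/8$. The left side is then at most $\chi(1-\sigma_k-\chi)$, which is no larger than the right side. □

### 3.1. Strongly Convex Case

We begin with a constant refresh probability.

**Corollary 3.3.** *Suppose (A.1)–(A.2) hold with $\mu>0$. Let $\eta_k=\eta$ for $k\ge1$, where $\eta\ge\sigma+7\sqrt{(1-\eta)/(N-1)}$. With stationary weights and Rule I, for all $k\ge1$,*

$$E\|z_k-x_*\|^2\le\frac{2(F(x_0)-F(x_*))}{\mu}\Big(1-\frac1{\sqrt\kappa}\Big)^{2(k-1)}.$$

*Proof.* Let $H=\frac1N\sum_ih_i(x_0)$. Since $\Psi\ge0$, we have $\|g_0\|^2\le2\ell H$. At $k=1$, the potential of Theorem 3.1 equals

$$A_1\Big(\ell H-\tfrac12\|g_0\|^2+q\|x_0\|^2+\|\tilde g_0\|^2\Big)\le A_1(2H+q\|x_0\|^2)=2A_1\big(F(x_0)-F(x_*)\big).$$

At iteration $k$, it is at least $qA_kE\|z_k\|^2$. □

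For exact weights, (2.1) gives $\sqrt{A_1}\ge2$ and $\sqrt{A_{k+1}}\ge\sqrt{A_k}+1$. Hence

$$\sigma_k=q+2\sqrt{P_k/A_{k+1}}\le3\sqrt q+\frac2{k+2}.\tag{3.3}$$

**Corollary 3.4.** *Suppose (A.1)–(A.2) and (3.1) hold with $\mu>0$. With exact weights and Rule I, for all $k$,*

$$E\|z_k-x_*\|^2\le\frac{\|x_0-x_*\|^2}{1+qA_k}.$$

*For $\eta_k=\min\{1,\sigma_k+7/\sqrt{N-1}\}$, the first $k$ iterations use $O(N\log(k+1)+k\sqrt N+kN/\sqrt\kappa)$ component gradients in expectation.*

*Proof.* Theorem 3.1 gives $P_kE\|z_k\|^2\le V_0$. The count follows from (3.3) and $E|S_k|\le1+N\eta_k$. □

This is the bound of ITEM [12], with no additional term for the noise.

### 3.2. Convex Case

Let $q=0$, and use exact weights and Rule II. The tuple $x_k$ is then constant. Define

$$m_k=1+\sqrt{1+2A_k},\qquad \hat x_k=\frac{A_kx_k+m_kz_k}{A_k+m_k}.$$

**Corollary 3.5.** *Suppose (A.1)–(A.2) and (3.2) hold with $\mu=0$. Then, for all $k\ge1$,*

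$$EF(\hat x_k)-F(x_*)\le\frac{2L\|x_0-x_*\|^2}{m_k^2}.$$

*With equality in (3.2), the first $k$ iterations use $O(N\log(k+1)+kN^{2/3})$ component gradients in expectation.*

*Proof.* Put $A'=A_k+m_k=m_k^2/2$ and $g=\nabla h(\hat x_k)$. We have $F(\hat x_k)-F(x_*)=\Psi(\hat x_k)+\frac12\|g\|^2$. Thus (2.5) gives

$$\begin{aligned}
A'\big(F(\hat x_k)-F(x_*)\big)&\le A_k\Psi(y_{k-1})+\Big[m_k\langle\bar g,z_k\rangle-\tfrac{A'}2\|\bar g\|^2\Big]\\
&\quad+\Big[A_k\langle\tilde g,u_k\rangle-\tfrac{A'}2\|\tilde g\|^2\Big]-A_k\langle g,\varepsilon_{k-1}\rangle .
\end{aligned}$$

The two brackets are at most $\|z_k\|^2$ and $\frac{A_k}2\|u_k\|^2$, respectively. Lemma 2.2 applies to $\hat x_k$ with $a'=0$ and

$$a=(A_k+m_k\sqrt{A_k})/A'\le1+\sqrt2<3 .$$

The expected right side is therefore at most $V_k$, and $V_k\le V_0$ by Theorem 3.2. The count follows from (3.3). □

This is the bound of OGM [6], whose final parameter equals $m_k/2$.

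## 4. Optimality of the Results

We now allow any randomized method. At iteration $k$ it sees $S_k$. It then receives the value and gradient of each $f_i$, $i\in S_k$, at one point of its choice. The points may differ between components, but they are chosen simultaneously. The output $\hat x$ is arbitrary.

Let $\mathcal E_k$ be the minimax value of $E\|\hat x-x_*\|^2$ after $k$ iterations. The supremum is over all dimensions and all problems satisfying (A.1) with $\|x_0-x_*\|\le1$. For $\mu=0$, define $\mathcal G_k$ in the same way with $EF(\hat x)-F(x_*)$.

The bounds in [4, 5] concern deterministic methods with one query per iteration, so we need an extension. The next lemma uses the chain of Drori and Taylor [5], written as a Moreau envelope, and a random rotation as in [14].

**Lemma 4.1.** *Let $0\le q<1$, $t_0,\dots,t_{k-1}\in(q,1)$, and $t_k\in[q,1]$ with $t_k>0$. Define*

$$w_0=1,\qquad w_{j+1}=w_j\,\frac{(t_j-q)(1-t_j)}{t_j},\qquad \xi_j=\sqrt{w_j/t_j}.$$

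*Suppose a randomized method queries a function $F$ in $K\le k$ rounds of at most $N$ simultaneous first-order queries. The number $K$ may be random, but it does not depend on $F$. For each $\tau>0$, in sufficiently large dimension, there is a $q$-strongly convex, $1$-smooth $F$ with a minimizer satisfying $\|x_*\|^2\le\sum_{j=0}^k\xi_j^2$, such that:*

*(a) if $q>0$, then $E\|\hat x-x_*\|^2\ge E\sum_{j=K}^k\xi_j^2-\tau$;*

*(b) if $q=0$, then $EF(\hat x)-F(x_*)\ge w_k(1-t_k/2)-\tau$.*

*Proof.* Multiply each step of the recursion for $w_j$ by a factor slightly below one. This decreases the $\xi_j$ and changes the claimed bounds arbitrarily little. With $\gamma_j=t_j\xi_j$, we may thus assume

$$w_{j+1}<(\gamma_j-q\xi_j)(\xi_j-\gamma_j),\qquad j<k.\tag{4.1}$$

*The function.* Let $e_0,\dots,e_k$ be uniformly random orthonormal vectors in $\mathbb R^n$. Put

$$x_*=\sum_{j=0}^k\xi_je_j,\qquad G_j=-q\sum_{i<j}\xi_ie_i-\gamma_je_j\quad(j\le k),\qquad G_{k+1}=-qx_* .$$

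The numbers $c_j=\langle G_j,x_*\rangle/\ell$ do not depend on the rotation. They satisfy $c_{k+1}\ge c_k$ and, by (4.1),

$$c_{j+1}-c_j=\frac{(\gamma_j-q\xi_j)\xi_j-w_{j+1}}{\ell}>\frac{\gamma_j(\gamma_j-q\xi_j)}{\ell}>0,\qquad j<k.\tag{4.2}$$

Let $B=1+\|x_*\|/\ell$ and define

$$\psi_m(u)=\max_{j\le m}\{\langle G_j,u\rangle-c_j\},\qquad \phi_m(y)=\min_{\|u\|\le B}\Big\{\psi_m(u)+\frac\ell2\|y-u\|^2\Big\}.$$

Each $\phi_m$ is convex and $\ell$-smooth, with gradient $\ell(y-u)$ at the minimizing $u$. Take $F=\phi_{k+1}+\frac q2\|\cdot\|^2$. All affine pieces vanish at $x_*/\ell$, so this point is the minimizing $u$ for $y=x_*$. Hence $\nabla F(x_*)=0$.

*The chain property.* We claim that the following holds for all sufficiently small $\zeta>0$, independently of $n$. If $m<k$ and $|\langle y,e_j\rangle|\le\zeta\|y\|$ for all $j\ge m$, then $\phi_{k+1}$ and $\phi_m$ have the same value and gradient at $y$.

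Let $u$ attain the minimum in $\phi_m(y)$. Optimality gives $u=\lambda(y-G/\ell)$ for some $\lambda\in(0,1]$ and $G\in\operatorname{conv}\{G_0,\dots,G_m\}$. In particular, $\lambda\|y\|\le B+\max_j\|G_j\|/\ell$. It follows that

$$\langle u,e_m\rangle\le\gamma_m/\ell+O(\zeta),\qquad \langle u,e_j\rangle=O(\zeta)\quad(j>m).$$

For $j>m$, (4.2) now yields

$$\langle G_j-G_m,u\rangle\le\frac{\gamma_m(\gamma_m-q\xi_m)}{\ell}+O(\zeta)<c_{m+1}-c_m\le c_j-c_m .$$

Thus $\psi_{k+1}(u)=\psi_m(u)$. Since $\psi_{k+1}\ge\psi_m$, the same $u$ attains the minimum in $\phi_{k+1}(y)$. This proves the claim.

*Hidden directions.* Condition on $K$ and on all randomness other than the rotation. Run the method with $\phi_m$ in place of $\phi_{k+1}$ in round $m+1$. The queries of that round then depend only on $e_0,\dots,e_{m-1}$, and the output only on $e_0,\dots,e_{K-1}$. Given these vectors, each later $e_j$ is uniform on a unit sphere in dimension at least $n-k$.

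By Markov's inequality and a union bound, the following holds with probability $1-O(Nk^2/(\zeta^2n))$. Every query satisfies the hypothesis of the claim, and $|\langle\hat x,e_j\rangle|\le\zeta\|\hat x\|$ for $j\ge K$. On this event, the modified run coincides with the true run.

*The errors.* Work on this event. For (a), if $\|\hat x\|\ge2\|x_*\|$, the squared error is at least $\|x_*\|^2$. Otherwise it is at least $\sum_{j\ge K}\xi_j^2-O(\zeta)$.

For (b), we have $F(x_*)=0$ and $\psi_{k+1}\ge0$. So $F(\hat x)\ge w_k$ whenever $\|\hat x\|\ge B+\sqrt{2w_k}$. Otherwise, keeping only the piece $j=k$ gives

$$F(\hat x)\ge\langle G_k,\hat x\rangle+w_k-\gamma_k^2/2\ge w_k(1-t_k/2)-O(\zeta).$$

Both errors are always nonnegative. Take $\zeta$ small and then $n$ large, remove the conditioning, and fix a rotation whose expected error is at least the average. □

**Theorem 4.2.** *Let $A_k$ be the exact weights. Under (A.2), for any refresh probabilities and all $k\ge1$,*

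$$\mathcal E_k\ge\frac1{1+qA_k}\quad(\mu>0),\qquad\qquad \mathcal G_k\ge\frac{2L}{m_k^2}\quad(\mu=0).$$

*The first bound is an equality under (3.1), and the second under (3.2), where $\sigma_k$ is computed from the exact weights.*

*Proof.* Take $f_i=F$ for all $i$ and $x_0=0$. Apply Lemma 4.1 with $K=k$ and $t_j=1/\delta_j$ for $j<k$. From (2.1),

$$t_j-q=\sqrt{P_j/A_{j+1}}>0,\qquad A_{j+1}(t_j-q)(1-t_j)=A_jt_j+1 .$$

Hence $t_j\in(q,1)$ and $A_{j+1}w_{j+1}=A_jw_j+\xi_j^2$. Summing gives

$$\sum_{j=0}^k\xi_j^2=(A_k+1/t_k)\,w_k .$$

For $q>0$, choose $t_k=q$. The ratio of $\xi_k^2$ to this sum is $1/(1+qA_k)$. For $q=0$, choose $t_k=2/m_k$. The ratio of $w_k(1-t_k/2)$ to this sum is $2/m_k^2$. Rescaling the variable gives the lower bounds, and Corollaries 3.4 and 3.5 give the equalities. □

We finally locate the critical value of a constant refresh probability.

**Theorem 4.3.** *Suppose (A.2) holds, $\mu>0$, and $\eta_k=\eta$ for $k\ge1$.*

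*(a) If $\eta\ge\sigma+7\sqrt{(1-\eta)/(N-1)}$, then for all $k\ge1$,*

$$(1-\sigma)^k\le\mathcal E_k\le\kappa(1-\sigma)^{k-1}.$$

*In particular, $\mathcal E_k^{1/k}\to(1-1/\sqrt\kappa)^2$.*

*(b) If $\eta<\max\{\sigma,N^{-1/2}\}-1/N$, then $\liminf_k\mathcal E_k^{1/k}>(1-1/\sqrt\kappa)^2$.*

*Proof.* (a) The upper bound follows from Corollary 3.3. For the lower bound, take $t_j=\sqrt q$ for $j<k$ and $t_k=q$ in Lemma 4.1. Then $w_j=(1-\sigma)^j$ and

$$\sum_{i=j}^k\xi_i^2=\frac{w_j}{\sigma\sqrt q}+w_k\Big(\frac1q-\frac1{\sigma\sqrt q}\Big).$$

The last term is nonnegative and independent of $j$. Therefore

$$\sum_{i=K}^k\xi_i^2\ge(1-\sigma)^K\sum_{i=0}^k\xi_i^2.\tag{4.3}$$

Identical components and $K=k$ give $\mathcal E_k\ge(1-\sigma)^k$, whatever the value of $\eta$.

(b) Let $Q=1+(\kappa-1)/N$ and $\sigma_Q=(2-Q^{-1/2})/\sqrt Q$. Take the function used in (a) with condition number $Q$, scaled to be $q$-strongly convex and $(q+\ell/N)$-smooth. Write it as the average of

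$$f_1=NF-(N-1)\tfrac q2\|\cdot\|^2,\qquad f_i=\tfrac q2\|\cdot\|^2\quad(i\ge2).$$

These components satisfy (A.1), and only iterations with $1\in S_j$ query $F$. Thus $K-1$ is binomial with $k-1$ trials and success probability $\bar\eta\le\eta+1/N$. By Lemma 4.1 and (4.3),

$$\mathcal E_k\ge E(1-\sigma_Q)^K=(1-\sigma_Q)(1-\bar\eta\sigma_Q)^{k-1}.$$

Since $1<Q\le\kappa\le NQ$, we have $\sigma_Q<1$ and $\sigma_Q\le\sqrt N\sigma$. The hypothesis therefore gives $\bar\eta\sigma_Q<\sigma$. □

The critical probability thus has order $\kappa^{-1/2}+N^{-1/2}$, and for fixed $\kappa$ it tends to exactly $2/\sqrt\kappa-1/\kappa$ as $N\to\infty$.

Some assumption on the components is necessary. If only $F$ is required to be $L$-smooth, as in [10], the construction in (b) applies with $Q=\kappa$. The factor is then at least $1-\bar\eta\sigma$.

We have not determined the sharp constant in the threshold for $\kappa\ge N$, or the exact rate below it. We also do not know whether batches of order $N^{2/3}$ are necessary in Corollary 3.5.
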